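# When Does Imputation Turn the Energy Test into a Test of Location? A Coulomb Energy Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleksić and Milošević proposed a two-sample test for incomplete data that imputes each sample separately, computes the energy statistic, and repeats the imputation after every permutation. We determine its local power under mean and median imputation. We assume fixed dimension, sample sizes of the same order $N$, finite second moments and mild regularity at the imputed values, and we consider bounded perturbations of the density.

The answer depends on the Coulomb energy of the observed parts of the incomplete cases. If this energy is finite, the test has the usual root-$N$ behaviour. If it is infinite, the limiting power equals the level against every such root-$N$ perturbation that preserves the observed means (medians). The detection rate for these perturbations is $N^{-1/4}$ when entirely missing cases occur. With bounded densities, it is $\sqrt{\log N/N}$ when the smallest number of observed variables is one, and $N^{-1/2}$ when it is at least two. Imputing from the pooled sample retains root-$N$ power in all these situations.

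## 1 Introduction

The energy test (Baringhaus and Franz, 2004; Székely and Rizzo, 2004) is a standard tool for comparing two multivariate samples. Its main attraction is that it responds to any difference between the distributions, whether in location, spread or shape.

Two-sample testing with incomplete data has recently received attention. Zeng et al. (2024) adapted a kernel test to arbitrarily missing data, and Zhang et al. (2025) used pattern-wise permutations for block-wise missingness. Aleksić and Milošević (2025) adapted the energy test by complete-case analysis, by weighting and by imputation. They derived null limits for the first two approaches and studied the third, their Algorithm 3, by simulation.

That algorithm imputes each sample separately and imputes again after every permutation. Re-imputation of this kind is known to preserve the level (Heng et al., 2023; Liu and Chen, 2026). Here we ask about its power: *does the test still detect differences in spread and shape at the usual rate?*

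The imputed values are estimated parameters inside a degenerate $V$-statistic. For the BHEP normality test, which has a smooth kernel, their effect was examined by Aleksić and Milošević (2024). The general results of de Wet and Randles (1987) and Cuparić et al. (2020) give weighted chi-square limits at the usual rate, even for non-differentiable kernels. They require, however, that the mean of the underlying process be $L^2$-differentiable in the parameter.

This condition can fail for the energy test, even with Gaussian data missing completely at random (MCAR). Imputed cases lie on sets of low dimension, a fact used in prediction by Le Morvan et al. (2021). Separate imputation puts the two samples on slightly different sets, and the energy of this displacement can dominate the statistic. When the observed parts have bounded densities, our results give the following picture.

| Smallest number of observed variables | Null order of the statistic | Detection rate when the means (medians) agree |
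|---|---|---|
| $0$ | $N^{-1/2}$ | $N^{-1/4}$ |
| $1$ | $\log N/N$ | $\sqrt{\log N/N}$ |
| $2$ or more | $N^{-1}$ | $N^{-1/2}$ |

All three rows follow from one formula, which also covers observed parts without densities.

Section 2 recalls the test. Section 3 contains the general criterion, explicit limits, a remedy, and a null lower bound for other imputation rules. Section 4 applies the results to designs from the original simulation study, and Section 5 concludes. The proofs are in the appendices.

## 2 Revisiting the imputation test

Let $X$ be a random vector in $\mathbb R^d$ with response indicator vector $R\in\{0,1\}^d$. Write $\bar R=\mathbf 1-R$, and let $\odot$ denote componentwise multiplication. A *case* is $W=(R,R\odot X)$, and $R$ is its *pattern*. The case is *incomplete* if $R\ne\mathbf 1$ and *blank* if $R=\mathbf 0$. Filling it with $\theta\in\mathbb R^d$ gives
$$W^\theta=R\odot X+\bar R\odot\theta .$$

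We observe two independent IID samples of cases, of sizes $n$ and $m$, with laws $P$ and $Q$ and empirical measures $\mathbb P_n$ and $\mathbb Q_m$. Integrals are written as $Pf$ or $P[f]$. The null hypothesis $H_0:P=Q$ holds when the populations and the missingness mechanisms both coincide. The mechanism is otherwise arbitrary. Throughout,
$$N=\frac{nm}{n+m}\to\infty,\qquad \frac n{n+m}\to\lambda\in(0,1).$$

Let $\hat\theta^X$ and $\hat\theta^Y$ be the vectors of means, or of medians, of the observed values in the two samples. Each sample is filled with its own vector, and $T$ is the energy distance
$$D(\mu,\nu)=-\iint|x-y|\,d(\mu-\nu)(x)\,d(\mu-\nu)(y)$$
between the two completed empirical distributions.

Let $T^*$ be obtained by randomly splitting the pooled incomplete cases into samples of sizes $n$ and $m$ and repeating the whole calculation. For $\alpha\in(0,1)$, the test rejects when $T>\hat q$, where $\hat q$ is the conditional $(1-\alpha)$-quantile of $T^*$. We use the full permutation distribution. By exchangeability, the level is at most $\alpha$.

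We need the Fourier representation of $D$ (Székely and Rizzo, 2013). Let $\mathbb H$ be the complex space $L^2(c_d|\omega|^{-d-1}d\omega)$, regarded as a real Hilbert space, and put $\phi(x)(\omega)=e^{i\omega^\top x}-1$. For the appropriate constant $c_d$,
$$\langle\phi(x)-\phi(x'),\phi(y)-\phi(y')\rangle=|x-y'|+|x'-y|-|x-y|-|x'-y'|. \tag{1}$$
For laws with finite first moments, $D(\mu,\nu)=\|\mu\phi-\nu\phi\|^2$, and this vanishes only if $\mu=\nu$. With $\psi_\theta(W)=\phi(W^\theta)$, we have
$$T=\|\mathbb P_n\psi_{\hat\theta^X}-\mathbb Q_m\psi_{\hat\theta^Y}\|^2 .$$

Now let $W,W'$ be independent with law $P$. On the event $R=R'$, put $\Delta=|R\odot(X-X')|$. Changing the fill from $\theta$ to $\theta'$ moves both points by $t=|\bar R\odot(\theta-\theta')|$, orthogonally to their difference. By (1),
$$\langle\psi_\theta(W)-\psi_{\theta'}(W),\psi_\theta(W')-\psi_{\theta'}(W')\rangle=2\big(\sqrt{\Delta^2+t^2}-\Delta\big), \tag{2}$$
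and, for $t>0$,
$$\frac{t^2}{\Delta+t}\le2\big(\sqrt{\Delta^2+t^2}-\Delta\big)\le\frac{2t^2}{\Delta+t}. \tag{3}$$
Since the fills fluctuate on the scale $N^{-1/2}$, we define, with $1/0=\infty$,
$$I(P)=\mathbf E\Big[\frac1\Delta;\ R=R'\ne\mathbf 1\Big],\qquad \kappa_N=1+\mathbf E\Big[\frac1{\Delta+N^{-1/2}};\ R=R'\ne\mathbf 1\Big].$$
The quantity $I(P)$ is the Coulomb self-energy of the observed parts, summed over the incomplete patterns. By monotone convergence, $\kappa_N\to1+I(P)$.

## 3 Novel results

### 3.1 Assumptions and local alternatives

Let $\theta_{0,j}$ be the mean, or the median, of $X_j$ given $R_j=1$, and let $F_j(t)=\mathbf P(R_j=1,X_j\le t)$. The corresponding influence functions are
$$\ell_j(W)=\frac{R_j(X_j-\theta_{0,j})}{\mathbf P(R_j=1)}\qquad\text{and}\qquad \ell_j(W)=\frac{R_j\operatorname{sgn}(X_j-\theta_{0,j})}{2F_j'(\theta_{0,j})}.$$
We assume the following about $P$.

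**(A1)** $\mathbf E|R\odot X|^2<\infty$, $\mathbf P(R\ne\mathbf 1)>0$, and $\mathbf P(R_j=1)>0$ for every $j$.

**(A2)** For every $j$, $\mathbf P(R_j=1,|X_j-\theta_{0,j}|\le t)=O(t)$ as $t\downarrow0$. For median imputation, $F_j'(\theta_{0,j})$ exists and is positive.

**(A3)** The matrix $\Sigma=P[\ell\ell^\top]$ is nonsingular.

For mean imputation, (A2) allows variables with bounded densities, and also lattice variables whose mean is not a lattice point.

The first sample has law $P$, and the second has law $Q_N$, where
$$dQ_N=(1+s_N)\,dP,\qquad s_N=\delta_Ns+N^{-1/2}u,\qquad 0\le\delta_N\to0. \tag{4}$$
Here $s$ and $u$ are fixed bounded functions with $Ps=Pu=0$ and $P[s\ell]=0$. The last condition says that $s$ leaves the observed means (medians) unchanged, and we call such a direction *location-preserving*. The term $u$ shifts them by $N^{-1/2}(b+o(1))$, where $b=P[u\ell]$.

A bounded perturbation $\tilde s$ of the full-data density, with the mechanism unchanged, induces the direction $\mathbf E[\tilde s(X)\mid W]$.

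The strength of the direction $s$ is measured by
$$\mathcal E(s)=\|P[s\psi_{\theta_0}]\|^2=-\mathbf E\big[s(W)s(W')\,|W^{\theta_0}-W'^{\theta_0}|\big].$$
By (A2), $W^{\theta_0}$ determines $W$ almost surely. Since $D$ separates laws, $\mathcal E$ is positive on every nonzero bounded function with mean zero.

### 3.2 The Coulomb energy criterion

**Theorem 1.** *Consider mean or median imputation under (A1)–(A3) and (4), and suppose that $\delta_N\sqrt{N/\kappa_N}\to c\in[0,\infty]$.*

*(a) Let $u=0$ and $s\ne0$. The power tends to $\alpha$ if $c=0$, and to $1$ if $c=\infty$.*

*(b) Let $I(P)<\infty$. Under $H_0$, $NT$ converges in distribution to a nonzero weighted sum of independent $\chi_1^2$ variables. If $u=0$, $s\neq0$ and $0<c<\infty$, the power has a limit greater than $\alpha$.*

*(c) Let $I(P)=\infty$. Under $H_0$, both $NT/\kappa_N$ and its reciprocal are bounded in probability, so $NT\to\infty$ in probability. There are deterministic functions $\Lambda_N$, not depending on the alternative, such that for $c<\infty$,*
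$$\frac{NT}{\kappa_N}=\Lambda_N\big(\sqrt N(\hat\theta^X-\hat\theta^Y)\big)+c^2\mathcal E(s)+o_P(1). \tag{5}$$

The proof is given in Appendix B.

Thus $\sqrt{\kappa_N/N}$ is the detection rate in every location-preserving direction. Along such a direction, the limiting power at distance $N^{-1/2}$ exceeds the level **if and only if $I(P)<\infty$**. When $I(P)=\infty$ and $c=0$, (5) says that, to first order, the statistic uses the data only through the difference of the two fills.

**Remark 1.** Suppose that $\mathbf P(R=R'\ne\mathbf 1,\Delta\le t)\asymp t^\beta$ as $t\downarrow0$, with $0<\beta<1$. Integration by parts gives $\kappa_N\asymp N^{(1-\beta)/2}$, so the detection rate is $N^{-(1+\beta)/4}$.

### 3.3 Explicit limits

The energy $I(P)$ is finite if the observed part of every incomplete pattern has dimension at least two and a bounded density. The next theorem covers the two simplest ways in which it becomes infinite.

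**Theorem 2.** *Consider mean or median imputation under (A1)–(A3) and (4), in either of the following situations.*

*(i) The probability $\pi_r=\mathbf P(R=R'=r,\Delta=0)$ is positive for some $r\neq\mathbf 1$. This holds, in particular, if blank cases have positive probability. Put*
$$a_N=\sqrt N,\qquad\Lambda_0(x)=2\sum_{r\ne\mathbf 1}\pi_r\,|\bar r\odot x| .$$

*(ii) The smallest number of observed variables is one, and the observed part of every incomplete pattern has a bounded density. Let $f_j$ be the sub-probability density of $X_j$ on the event that only $X_j$ is observed. Put*
$$a_N=\frac N{\log N},\qquad\gamma_j=\int f_j^2,\qquad\Lambda_0(x)=\sum_{j=1}^d\gamma_j\sum_{k\ne j}x_k^2 .$$

*Let $G\sim\mathcal N(0,\Sigma)$, and let $q$ be the $(1-\alpha)$-quantile of $\Lambda_0(G)$. Then $N/\kappa_N\asymp a_N$. If $a_N\delta_N^2\to\tau<\infty$, then*
$$a_NT\xrightarrow{D}\Lambda_0(G-b)+\tau\mathcal E(s),\qquad a_N\hat q\xrightarrow{P}q,$$
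*and the power tends to $\mathbf P\big(\Lambda_0(G-b)+\tau\mathcal E(s)>q\big)$.*

The proof is given in Appendix C.

**Remark 2.** The null limit involves at most $d$ Gaussian variables, and the location-preserving signal enters as an additive constant. In particular, the limiting power equals one as soon as $\tau\mathcal E(s)\ge q$.

### 3.4 Pooled imputation

The loss comes from using two different fills, which suggests the following modification.

**Algorithm 1** (imputing from the pooled sample).

1. Compute the vector $\tilde\theta$ of observed means (medians) of the pooled sample.
2. Fill all cases in both samples with $\tilde\theta$.
3. Apply the ordinary permutation energy test to the completed samples.

An imputation that commutes with permutations is known to preserve the level (see, e.g., Liu and Chen, 2026). Here it also restores the rate.

**Theorem 3.** *Assume (A1)–(A3), with $I(P)$ finite or infinite. Let $dQ_N=(1+N^{-1/2}u)\,dP$, where $u\ne0$ is bounded and $Pu=0$. The power of Algorithm 1 tends to a limit $\beta(u)>\alpha$, and $\beta(tu)\to1$ as $t\to\infty$.*

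The proof is given in Appendix D. The direction $u$ may be location-preserving.

### 3.5 Other imputation rules

With blank cases, a more elaborate rule does not remove the divergence under $H_0$, as long as it treats these cases alike and commutes with shifts.

**Theorem 4.** *Assume $H_0$ and MCAR, with $\mathbf P(R=\mathbf 0)>0$ and $\mathbf P(R_1=1)>0$. Let $X$ have a density $f$ such that*
$$\int\big(\sqrt{f(x-te_1)}-\sqrt{f(x)}\big)^2dx=O(t^2)\quad\text{as }t\to0 .$$
*Complete each sample separately by a measurable deterministic rule that keeps the observed values and gives all blank cases the same vector. Suppose that adding $t$ to all observed values of the first variable, when there are any, adds $t$ to the first component of that vector. Then*
$$\lim_{y\downarrow0}\limsup_{N\to\infty}\mathbf P(\sqrt N\,T\le y)=\lim_{y\downarrow0}\limsup_{N\to\infty}\mathbf P(\sqrt N\,\hat q\le y)=0 .$$

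The proof is given in Appendix E. The density condition holds for normal and Student distributions. The theorem bounds the statistic and the critical value, and makes no claim about the power of these rules.

## 4 Power in the simulation designs

Consider mean imputation, and compare $\mathcal N(0,I_d)$ with the mixture
$$(1-\delta_N)\mathcal N(0,I_d)+\delta_N\mathcal N(0,I_d/2).$$
This is a local version of a scale alternative used by Aleksić and Milošević (2025). It is bounded and location-preserving under each mechanism below.

**MCAR data.** Suppose that entries are missing independently with probability $p\in(0,1)$. Then $\pi_{\mathbf 0}=p^{2d}$ and $\Sigma=I_d/(1-p)$. Under $H_0$,
$$\sqrt N\,T\xrightarrow{D}\frac{2p^{2d}}{\sqrt{1-p}}\sqrt{\chi_d^2}.$$
The mixture is detected at the rate $N^{-1/4}$. Against root-$N$ alternatives of the form (4), the limiting power is that of the chi-square test comparing the observed means.

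**Logistic missingness.** In the trivariate design, $X_1$ is always observed and governs the missingness of $X_2$ and $X_3$. Some cases contain only $X_1$, so Theorem 2(ii) applies and the rate is $\sqrt{\log N/N}$. In the decavariate design, five variables are always observed, so $I(P)<\infty$ and the rate is $N^{-1/2}$.

The constants matter in finite samples. At $p=0.4$, the factor $2p^{2d}/\sqrt{1-p}$ is about $0.41$ for $d=1$, but only $0.01$ for $d=3$. The original study has $N\approx33$, so these limits should not be read as an explanation of its tables.

## 5 Reflections and future work

Under (A1)–(A3), separate mean or median imputation preserves the root-$N$ sensitivity of the energy test in location-preserving directions exactly when $I(P)<\infty$. When differences in spread or shape matter and $I(P)=\infty$, pooled imputation has the better rate and needs only one imputation. We do not claim that it is more powerful against location shifts.

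The power under regression, nearest-neighbour and random-forest imputation remains open. So does the transition between the regimes when the probability of sparsely observed cases decreases with $N$.

## Appendix A: Auxiliary results

We assume (A1)–(A3) and (4). Put $\varepsilon=N^{-1/2}$. For bounded $f$, define
$$M_N^f(h)=\sqrt{N/\kappa_N}\;P\big[f(\psi_{\theta_0+\varepsilon h}-\psi_{\theta_0})\big],\qquad M_N=M_N^1 .$$

**Lemma 1.** *(a) For all $h,h'$,*
$$\|M_N^f(h)-M_N^f(h')\|^2\le2^{d+1}\|f\|_\infty^2\big(|h-h'|+|h-h'|^2\big).$$

*(b) For each $N$ there is a $j$ such that, for all $h$ and $t$,*
$$\|M_N(h+te_j)-M_N(h)\|^2\ge\frac{\kappa_N-1}{d\,\kappa_N}\min(|t|,t^2).$$

*(c) If $I(P)<\infty$, then $\sqrt{\kappa_N}M_N$ converges locally uniformly to a linear map $L:\mathbb R^d\to\mathbb H$.*

*Proof.* For $t>0$,
$$\frac{\min(t,t^2)}{\Delta+\varepsilon}\le\frac{t^2}{\Delta+\varepsilon t}\le\frac{\max(t,t^2)}{\Delta+\varepsilon}. \tag{6}$$

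(a) Split the integral over the incomplete patterns, and put $t=|h-h'|$. By (2), (3) and (6), the term of pattern $r$ has squared norm at most
$$2\|f\|_\infty^2\max(t,t^2)\,\kappa_N^{-1}\,\mathbf E\big[(\Delta+\varepsilon)^{-1};R=R'=r\big].$$
Sum over $r$ using the Cauchy–Schwarz inequality.

(b) Write the squared norm as an expectation over $W,W'$. Only pairs with $R_j=R_j'=0$ contribute. The completed points of such a pair have the same $j$th coordinate, so its contribution is nonnegative by (1). Keeping only the pairs with $R=R'$ gives the lower bound
$$\min(|t|,t^2)\,\kappa_N^{-1}\,\mathbf E\big[(\Delta+\varepsilon)^{-1};R=R',R_j=0\big].$$
For some $j$, the expectation is at least $(\kappa_N-1)/d$.

(c) Put $\varphi_r(\omega)=\mathbf E[e^{i\omega^\top W^{\theta_0}};R=r]$. The term of pattern $r$ in $\sqrt{\kappa_N}M_N(h)$ is
$$\varphi_r(\omega)\,\varepsilon^{-1}\big(e^{i\varepsilon\omega^\top(\bar r\odot h)}-1\big).$$
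It converges pointwise to $i\varphi_r(\omega)\,\omega^\top(\bar r\odot h)$ and is dominated by the modulus of this limit. The limit belongs to $\mathbb H$ by (a) and Fatou's lemma. Dominated convergence gives convergence in $\mathbb H$, and the equicontinuity in (a) makes it locally uniform. ∎

The next lemma is the main step. In general $\Lambda_N$ need not have an explicit limit, so we show that every subsequential limit has null level sets. This prevents lower-order terms of $T$ from deciding the test.

**Lemma 2.** *Let $I(P)=\infty$ and put $z=W^{\theta_0}-W'^{\theta_0}$. Locally uniformly in $h,h'$,*
$$\|M_N(h)-M_N(h')\|^2=\Lambda_N(h-h')+o(1), \tag{7}$$
*where*
$$\Lambda_N(x)=\frac{2N}{\kappa_N}\mathbf E\Big[\sqrt{\Delta^2+\varepsilon^2|\bar R\odot x|^2}-\Delta;\ R=R'\Big]+x^\top A_Nx, \tag{8}$$
*and $A_N$ is a symmetric matrix with*
$$\|A_N\|\le\kappa_N^{-1}\,\mathbf E\big[\min(N^{1/4},|z|^{-1});\ R\ne R',\ R\ne\mathbf 1,\ R'\ne\mathbf 1\big]. \tag{9}$$
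*Every subsequence has a further subsequence along which $\Lambda_N\to\Lambda$ locally uniformly. The limit is continuous, nonnegative and unbounded, vanishes at zero, and has Lebesgue-null level sets.*

*Proof.* Put $x=h-h'$ and expand the squared norm over pairs of incomplete patterns. By (2), equal patterns give the first term of (8).

For unequal patterns, let $B$ be the set of cases with $|X_j-\theta_{0,j}|\le\sqrt\varepsilon$ for some observed $j$. By (A2), $P(B)=O(\sqrt\varepsilon)$. If $|f|\le1_B$, then
$$\|M_N^f(h)\|\le\sqrt{N/\kappa_N}\,P(B)\sqrt{2\varepsilon|h|}=O(\kappa_N^{-1/2}).$$
By Lemma 1(a) and the Cauchy–Schwarz inequality, we may therefore discard $B$ from these terms at a cost of $o(1)$.

If $R\ne R'$ and $W,W'\notin B$, then $|z|>\sqrt\varepsilon$, because some variable is observed in exactly one of the two cases. The Hessian $H(z)$ of the Euclidean norm has operator norm at most $|z|^{-1}$, and the third derivatives are $O(|z|^{-2})$. Expand the four distances in (1) around $z$. Through second order, all terms except the mixed quadratic one cancel. The inner product of the two increments is thus
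$$\varepsilon^2(\bar R\odot x)^\top H(z)(\bar R'\odot x)+O(\varepsilon^3|z|^{-2}).$$
The remainder is $O(\varepsilon^2)$, which becomes $O(\kappa_N^{-1})$ after normalization. This proves (7)–(9) with
$$A_N=\kappa_N^{-1}\,\mathbf E\big[\operatorname{diag}(\bar R)H(z)\operatorname{diag}(\bar R');\ R\ne R',\ W,W'\notin B\big].$$
Exchanging $W$ and $W'$ shows that $A_N$ is symmetric.

Next, define
$$k(y,t)=2(1+y)\big(\sqrt{y^2+t^2}-y\big),\qquad k(\infty,t)=t^2 .$$
This function is continuous on $[0,\infty]\times[0,\infty)$. The first term of (8) equals $\sum_{r\ne\mathbf 1}\int k(y,|\bar r\odot x|)\,d\nu_{r,N}(y)$, where
$$\nu_{r,N}(\cdot)=\kappa_N^{-1}\,\mathbf E\big[(\Delta+\varepsilon)^{-1};\ R=R'=r,\ \Delta/\varepsilon\in\cdot\,\big].$$
These measures have mass at most one. By (7) and Lemma 1(a), the matrices $A_N$ are then bounded.

Pass to a subsequence along which $\nu_{r,N}\to\nu_r$ weakly on $[0,\infty]$, $A_N\to A$, and the index $j$ of Lemma 1(b) is constant. Then, locally uniformly,
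$$\Lambda_N(x)\to\Lambda(x)=\sum_{r\ne\mathbf 1}\int k(y,|\bar r\odot x|)\,d\nu_r(y)+x^\top Ax .$$

By (7), $\Lambda\geq 0$ and $\sqrt\Lambda$ is even and subadditive. By Lemma 1(b), $\Lambda(te_j)\ge\min(|t|,t^2)/d$. Hence $\Lambda$ is unbounded and has at most one zero on each line parallel to $e_j$. By Fubini's theorem, $\Lambda>0$ almost everywhere.

Finally, $k(y,\cdot)$ extends holomorphically to $\{\operatorname{Re}t>0\}$, and the extension is jointly continuous for $y\in[0,\infty]$. So $t\mapsto\Lambda(tx)$ is real analytic on $(0,\infty)$ for each $x$. It tends to zero as $t\downarrow0$, and for almost every direction $x$ it is not identically zero. For these directions it is nonconstant, and it takes each value at most countably often. Integration in polar coordinates shows that every level set is null. ∎

We now turn to the samples. Put
$$h^X=\sqrt N(\hat\theta^X-\theta_0),\qquad h^Y=\sqrt N(\hat\theta^Y-\theta_0),$$
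$$\xi=(\ell,\psi_{\theta_0}),\qquad (G_N,Z_N)=\sqrt N(\mathbb P_n-\mathbb Q_m)\xi .$$

**Lemma 3.** *Both for the original samples and for a random split, $h^X,h^Y=O_P(1)$, $h^X-h^Y=G_N+o_P(1)$, and*
$$\sqrt{NT/\kappa_N}=\big\|\kappa_N^{-1/2}Z_N+M_N(h^X)-M_N(h^Y)\big\|+o_P(1). \tag{10}$$

*Proof.* First consider one IID sample of size $n$ from $dP_N=(1+f_N)\,dP$, where $f_N$ is $s_N$ times a number in $[0,1]$. Size $m$ is treated identically. Let $\hat\theta$ be its fill and $h=\sqrt N(\hat\theta-\theta_0)$. Since $P[s\ell]=0$, we have $\sqrt N\,\mathbb P_n\ell=O_P(1)$. We claim that
$$h=\sqrt N\,\mathbb P_n\ell+o_P(1). \tag{11}$$
For means, this follows from $\mathbb P_nR_j\to\mathbf P(R_j=1)$.

For medians we follow Ghosh (1971). The process
$$U(t)=\sqrt N\,\mathbb P_n\big[R_j\operatorname{sgn}(X_j-\theta_{0,j}-\varepsilon t)\big]$$
is nonincreasing. Since $\|f_N\|_\infty\to0$, the mean of $U(t)-U(0)$ tends to $-2F_j'(\theta_{0,j})t$ and its variance tends to zero. Monotonicity makes the resulting convergence in probability locally uniform. As $U\ge0$ to the left of $h_j$ and $U\le0$ to its right, (11) follows.

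The term of pattern $r$ in $(\mathbb P_n-P_N)(\psi_\theta-\psi_{\theta_0})$ factors as
$$(\mathbb P_n-P_N)\big[1_{\{R=r\}}e^{i\omega^\top W^{\theta_0}}\big]\cdot\big(e^{i\omega^\top(\bar r\odot(\theta-\theta_0))}-1\big).$$
The first factor does not depend on $\theta$ and has second absolute moment at most $1/n$. Therefore
$$\mathbf E\sup_{|\theta-\theta_0|\le\eta}\|(\mathbb P_n-P_N)(\psi_\theta-\psi_{\theta_0})\|^2\le\frac Cn\int\frac{\min(4,\eta^2|\omega|^2)}{|\omega|^{d+1}}\,d\omega=\frac{C'\eta}n. \tag{12}$$
Also $M_N^{f_N}(h)=o_P(1)$ by Lemma 1(a). Combining these facts,
$$\sqrt{N/\kappa_N}\;\mathbb P_n(\psi_{\hat\theta}-\psi_{\theta_0})=M_N(h)+o_P(1). \tag{13}$$
Subtracting (11) and (13) for the two original samples proves their case.

For a random split, we use the comparison of hypergeometric and binomial sampling of Chung and Romano (2013). Label each case by its original sample, and put $\rho=n/(n+m)$. The permuted labels are IID Bernoulli$(\rho)$ variables conditioned to sum to $n$. The density of the first $n$ labels with respect to IID labels is therefore at most
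$$\frac{\max_k\mathbf P(\mathrm{Bin}(m,\rho)=k)}{\mathbf P(\mathrm{Bin}(n+m,\rho)=n)}=O(1).$$
The same argument applies to the last $m$ labels. Thus each permuted sample, taken alone, has a uniformly bounded density with respect to an IID sample from $\rho P+(1-\rho)Q_N$. Statements (11)–(13) and the tightness of $h$ transfer to each permuted sample, and we subtract again. ∎

**Lemma 4.** *Let $(G,Z)$ be a centered Gaussian element of $\mathbb R^d\times\mathbb H$ with the covariance of $\xi$ under $P$. For the original samples,*
$$(G_N,Z_N)+\sqrt N\,P[s_N\xi]\xrightarrow{D}(G,Z).$$
*For two independent random splits, the two versions of $(G_N,Z_N)$ converge jointly to independent copies of $(G,Z)$.*

*Proof.* Let $V_1,\dots,V_{n+m}$ be the pooled cases, with the first sample listed first. For any split, $(G_N,Z_N)=\sum_iw_i\xi(V_i)$, where $w_i$ is $\sqrt N/n$ or $-\sqrt N/m$. The weights are independent of the cases and satisfy $\sum w_i=0$ and $\sum w_i^2=1$.

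Couple each $V_i$ maximally with $V_i^0\sim P$, independently over $i$. Then
$$\mathbf E\|\xi(V_i)-\xi(V_i^0)\|^2\le2P\big[|s_N|\,\|\xi\|^2\big]\to0,$$
and consequently
$$\sum_iw_i\xi(V_i)=\sum_iw_i\xi(V_i^0)+\Big(\sum_{i>n}w_i\Big)P[s_N\xi]+o_P(1).$$
For the original samples, $\sum_{i>n}w_i=-\sqrt N$. For a random split, this sum has mean zero and variance at most one, so the middle term is $o_P(1)$.

The central limit theorem in Hilbert space now gives the first assertion. For the second, condition on the two splits and apply that theorem to the four cells formed by intersecting them. The cell proportions converge in probability to $\lambda^2$, $\lambda(1-\lambda)$, $\lambda(1-\lambda)$ and $(1-\lambda)^2$. Hence the inner product of the two weight vectors tends to zero, and the Gaussian limits are independent. ∎

We also use the criterion of Hoeffding (1952); see Lehmann and Romano (2005, Theorem 15.2.3). Suppose that the normalized statistics of two independent random splits converge jointly to independent copies of one variable. If its distribution function is continuous and strictly increasing at its $(1-\alpha)$-quantile, then the normalized critical value converges in probability to that quantile.

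## Appendix B: Proof of Theorem 1

Put $v=P[s\psi_{\theta_0}]$, so that $\|v\|^2=\mathcal E(s)$. By Lemma 4, for the original samples,
$$\kappa_N^{-1/2}Z_N=-\delta_N\sqrt{N/\kappa_N}\;v+O_P(\kappa_N^{-1/2}), \tag{14}$$
whereas $Z_N=O_P(1)$ for a random split.

**The case $c=\infty$.** By (10), (14) and Lemma 1(a), $NT/\kappa_N\to\infty$ in probability, while $NT^*/\kappa_N=O_P(1)$. Since $\mathbf P(\hat q>y)\le\mathbf P(T^*>y)/\alpha$, we also have $N\hat q/\kappa_N=O_P(1)$. The power tends to one.

**The case $c<\infty$ and $I(P)<\infty$.** Put $Z_0=Z+LG$. For $u=0$, Lemmas 1(c), 3 and 4 give
$$NT\xrightarrow{D}\big\|Z_0-c\sqrt{1+I(P)}\,v\big\|^2 .$$
For two random splits, the limits are independent copies of $\|Z_0\|^2$.

The Gaussian element $Z_0$ is not identically zero. Otherwise $\phi(W^{\theta_0})+L\ell(W)$ would be almost surely constant, and $\phi(W^{\theta_0})$ would lie in a finite-dimensional affine space. Images of distinct points under $\phi$ are affinely independent, because $D$ separates laws. So $W^{\theta_0}$ would take finitely many values, and (A1) would force $I(P)=\infty$.

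Thus $\|Z_0\|^2$ is a nonzero weighted chi-square sum. Its distribution function is continuous and strictly increasing on $[0,\infty)$, so Hoeffding's criterion applies. For $c=0$ the limiting power is $\alpha$.

For $c>0$, expand the limit in an eigenbasis of the covariance as $\sum_i(\sigma_i\zeta_i-v_i)^2$, with independent standard normal $\zeta_i$ and some $v_i\ne0$. Each shift makes its summand stochastically larger. A nonzero shift strictly lowers the distribution function of the summand on $(0,\infty)$ if $\sigma_i>0$, and adds a positive constant if $\sigma_i=0$. In either case the limiting power exceeds $\alpha$.

**The case $c<\infty$ and $I(P)=\infty$.** By (1), $|\langle\phi(x),\phi(y)-\phi(y')\rangle|\le2|y-y'|$. Hence
$$|\langle v,M_N(h)\rangle|\le2\|s\|_\infty|h|\,\kappa_N^{-1/2}\to0 .$$
Squaring (10) and using (7) and (14) gives (5).

Take a subsequence as in Lemma 2. By (A3), $G$ has an everywhere positive density. So $\Lambda(G-b)$ has no atoms, and the distribution function of $\Lambda(G)$ is strictly increasing on $[0,\infty)$. By Lemmas 3 and 4,
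$$NT/\kappa_N\xrightarrow{D}\Lambda(G-b)+c^2\mathcal E(s),$$
while two random splits give independent copies of $\Lambda(G)$. Therefore $N\hat q/\kappa_N$ converges in probability to the $(1-\alpha)$-quantile $q_\Lambda$ of $\Lambda(G)$, and the power tends to
$$\mathbf P\big(\Lambda(G-b)+c^2\mathcal E(s)>q_\Lambda\big). \tag{15}$$

For $b=0$ and $c=0$, this equals $\alpha$ whichever subsequence was chosen, which completes (a). Under $H_0$, every such limit $\Lambda(G)$ lies in $(0,\infty)$ almost surely, which completes (c). ∎

## Appendix C: Proof of Theorem 2

By the last part of Appendix B, it suffices to find $K>0$ such that $a_N\kappa_N/N\to K$ and $\Lambda_N\to\Lambda_0/K$ pointwise. Then $c^2=\tau/K$, and multiplying the limits leading to (15) by $K$ gives the theorem.

(i) Dominated convergence gives $\varepsilon\kappa_N\to K=\sum_{r\ne\mathbf 1}\pi_r$. For $t\ge0$,
$$2\varepsilon^{-1}\big(\sqrt{\Delta^2+\varepsilon^2t^2}-\Delta\big)\to2t\,1_{\{\Delta=0\}},$$
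and the left side is at most $2t$. So the first term of (8) tends to $\Lambda_0/K$. By (9), $\|A_N\|=O(N^{-1/4})$.

(ii) Consider a pair of incomplete patterns, other than two copies of the same one-variable pattern. On the corresponding event, some subvector of $z$ of length at least two has a bounded sub-probability density. Since $|y|^{-1}$ is locally integrable in dimension at least two, $|z|^{-1}$ is integrable on this event. By (3) and (9), such pairs contribute $O(1)$ to $\kappa_N$ and $O(\kappa_N^{-1})$ to $\Lambda_N(x)$.

On the event that both cases contain only variable $j$, the difference $X_j-X_j'$ has the sub-probability density $g_j(y)=\int f_j(x+y)f_j(x)\,dx$. It is bounded and continuous, and $g_j(0)=\gamma_j$. Splitting the integrals at a small fixed $|y|$ gives, for $t>0$,
$$\int\frac{g_j(y)}{|y|+\varepsilon}\,dy=(\gamma_j+o(1))\log N,$$
$$2N\int\big(\sqrt{y^2+\varepsilon^2t^2}-|y|\big)g_j(y)\,dy=\int\frac{2t^2g_j(y)}{\sqrt{y^2+\varepsilon^2t^2}+|y|}\,dy=(\gamma_jt^2+o(1))\log N .$$
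Taking $t^2=\sum_{k\ne j}x_k^2$ proves the claim with $K=\sum_j\gamma_j>0$. ∎

## Appendix D: Proof of Theorem 3

The statistic is $\tilde T=\|(\mathbb P_n-\mathbb Q_m)\psi_{\tilde\theta}\|^2$, and $\tilde\theta\to\theta_0$ in probability by the law of large numbers. Moreover,
$$\sqrt N\,\|(Q_N-P)(\psi_{\tilde\theta}-\psi_{\theta_0})\|\le\|u\|_\infty\sqrt{2|\tilde\theta-\theta_0|}=o_P(1).$$
Together with (12), this gives $\sqrt{N\tilde T}=\|Z_N\|+o_P(1)$. The same holds for a random split, where both samples are centered at the same mixture law.

By Lemma 4, $N\tilde T$ converges in distribution to $\|Z-P[u\psi_{\theta_0}]\|^2$, and two random splits give independent copies of $\|Z\|^2$. Here $Z$ is not identically zero by (A3), and $P[u\psi_{\theta_0}]\ne0$ because $\mathcal E(u)>0$. The finite-energy argument of Appendix B gives $\beta(u)>\alpha$. Replacing $u$ by $tu$ leaves the limiting critical value unchanged and sends the shift to infinity, so $\beta(tu)\to1$. ∎

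## Appendix E: Proof of Theorem 4

With probability tending to one, each sample contains a blank case and an observed value of the first variable. Let $a^X$ and $a^Y$ be the vectors assigned to the blank cases, set to zero if there are none. They are independent.

The condition on $f$ and the product formula for Hellinger affinity show that shifting the first variable by $t$ changes the law of a sample by at most $C\sqrt N|t|$ in total variation. By equivariance, the laws of $a_1^X$ and $a_1^X+t$ are within $C\sqrt N|t|+o(1)$ of each other.

Compare a half-open interval $J$ of length $t$ with its disjoint translates $J,J-t,\dots,J-(k-1)t$. Uniformly in $J$, we obtain
$$\mathbf P(a_1^X\in J)\le1/k+Ck\sqrt N\,t+o(1).$$
Fix $\eta\in(0,1)$, put $\sigma=\eta/\sqrt N$, and take $t=4\sigma$ and $k=\lceil\eta^{-1/2}\rceil$. Conditioning on $a^Y$ yields
$$\mathbf P(|a^X-a^Y|<2\sigma)\le C'\sqrt\eta+o(1). \tag{16}$$

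Let $\hat\mu$ and $\hat\nu$ be the completed empirical distributions, and put $g(x)=\exp\{-|x-a^X|^2/(2\sigma^2)\}$. Up to translation, $g$ is the characteristic function of $\mathcal N(0,\sigma^{-2}I_d)$, whose density is at most $C_d\,\sigma^{-1}|\omega|^{-d-1}$. The Cauchy–Schwarz inequality and the Fourier representation of $T$ give
$$(\hat\mu g-\hat\nu g)^2\le C_d'\,T/\sigma. \tag{17}$$

Put $p_0=\mathbf P(R=\mathbf 0)$. The blank cases give $\hat\mu g\ge p_0-o_P(1)$. Outside the event in (16), the blank cases of the second sample contribute at most $e^{-2}p_0+o_P(1)$ to $\hat\nu g$.

Every other case of the second sample has an observed value $Y_j$, and its value of $g$ is at most $\exp\{-(Y_j-a_j^X)^2/(2\sigma^2)\}$. The expectation of this bound tends to zero uniformly in $a_j^X$, because $Y_j$ has a continuous law and is independent of $a^X$. These cases therefore contribute $o_P(1)$.

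By (16) and (17), there is a constant $c_0>0$, not depending on $\eta$, such that
$$\limsup_{N\to\infty}\mathbf P(\sqrt N\,T\le c_0\eta)\le C'\sqrt\eta .$$
This proves the assertion for $T$. Under $H_0$, $T^*$ has the same law as $T$, so $\mathbf P(\hat q\le y)\le\mathbf P(T\le y)/(1-\alpha)$. This proves the assertion for $\hat q$. ∎

## References

- Aleksić, D. G. and Milošević, B. (2024). To impute or not to? Testing multivariate normality on incomplete dataset: Revisiting the BHEP test. arXiv:2404.07136.
- Aleksić, D. G. and Milošević, B. (2025). Two-sample testing with missing data via energy distance: Weighting and imputation approaches. arXiv:2508.11421.
- Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* 88, 190–206.
- Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.
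- Cuparić, M., Milošević, B. and Obradović, M. (2020). Asymptotic distribution of certain degenerate V- and U-statistics with estimated parameters. arXiv:2012.11020.
- de Wet, T. and Randles, R. H. (1987). On the effect of substituting parameter estimators in limiting χ² U and V statistics. *Ann. Statist.* 15, 398–412.
- Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* 42, 1957–1961.
- Heng, S., Zhang, J. and Feng, Y. (2023). Design-based causal inference with missing outcomes: Missingness mechanisms, imputation-assisted randomization tests, and covariate adjustment. arXiv:2310.18556.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.
- Le Morvan, M., Josse, J., Scornet, E. and Varoquaux, G. (2021). What's a good imputation to predict with missing values? *Advances in Neural Information Processing Systems* 34.
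- Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
- Liu, M. and Chen, H. (2026). Graph-based change-point detection for partially observed high-dimensional data. arXiv:2609.06550.
- Székely, G. J. and Rizzo, M. L. (2004). Testing for equal distributions in high dimension. *InterStat* 5.
- Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143, 1249–1272.
- Zeng, Y., Adams, N. M. and Bodenham, D. A. (2024). MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531.
- Zhang, K., Liang, M., Maile, R. and Zhou, D. (2025). Two-sample testing with block-wise missingness in multi-source data. arXiv:2508.17411.
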